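# How Many Moments Does Causal Discovery Need under Selection Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. (2025) propose to read causal structure from the covariance ranks of a linear Gaussian model observed under linear selection. We ask how far this approach can go when arbitrary polynomials in moments of arbitrary order are allowed. The answer depends sharply on the selection noise. Under $k$ probit selections, one determinant of moments decides each d-separation, in any graph and with latent variables. For one conditioning variable it uses moments of order $O(2^{k/2})$, and we prove that this order is optimal up to a factor of four. Under logistic selection no order suffices: with two selections, a three-variable chain and a complete graph already have the same polynomial moment constraints. Under truncation to finite unions of intervals, all connected graphs share an open set of moment vectors of any given order, so no function of those moments separates them. The results carry over to the one-factor model.

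## 1 Introduction

Algebraic constraints on moments are a main tool of latent variable causal discovery. They hold for all parameter values, they can be checked without fitting a model, and they often survive measurement error. The best known are the rank constraints of Sullivant et al. (2010).

Dai et al. (2025) bring this tool to selection-biased data. Their *linear selection mechanisms* include stabilizing, probit, logistic and hard selection. For the whole class they state one t-separation criterion for covariance ranks, and they use it to test conditional independence (CI) among latent factors.

Their test is valid for stabilizing selection, which keeps the data Gaussian. It can fail with two selections of other kinds (Example 1). The CI is still present in the data, so it is natural to look for it in higher moments. How high must one go?

We answer this for the simplest task: deciding whether $X_1$ and $X_3$ are independent given $X_2$, under $k\ge2$ selections.

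| Selection | Moment order needed | Source |
|---|---|---|
| Stabilizing | $2$ suffices | Dai et al. (2025) |
| Probit | between $2^{\lfloor k/2\rfloor}$ and $4\cdot2^{\lfloor k/2\rfloor}-2$ | Theorems 1 and 2 |
| Logistic | no polynomial of any order works | Theorem 3 |
| Hard, unions of intervals | no function of a fixed number of moments works | Theorem 4 (with $k=3$) |

Probit and logistic links are usually treated as interchangeable. For polynomial constraints they behave in opposite ways. Under probit selection such constraints detect every d-separation. When each variable of a connected graph has its own logistic selection, there are no constraints at all.

In §2 we set up the model and give two examples. In §3 we state the upper and lower bounds, and in §4 we apply them to the one-factor model. Limitations are in §5, proofs in Appendix A, and related work in Appendix B.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. For a nonnegative vector $n$, $|n|$ is the sum of its entries. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\partial_J=\prod_{l\in J}\partial/\partial a_l$. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$, and $\Phi$ is the standard normal distribution function. The *graph* of a symmetric matrix $S$ joins $i\ne j$ when $S_{ij}\neq0$. Functions are *algebraically independent* if no nonzero real polynomial in finitely many of them vanishes identically.

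## 2 Motivation

### 2.1 Preliminaries on Linear Selection

Let $X=(X_1,\dots,X_m)$ satisfy $X=\Lambda X+E$ on a directed acyclic graph (DAG) $\mathcal G$, where $E\sim\mathcal N(0,\Psi)$ and $\Psi$ is positive diagonal. Write $\Sigma$ for the covariance of $X$ and $K=\Sigma^{-1}$. There are $k$ responses
$$Y_l=\beta_l^\top X+\epsilon_l,\qquad \beta_l\neq 0,$$
with noises independent of each other and of $X$. A sample is kept when $Y_l\in\mathcal Y_l$ for all $l$. We use four mechanisms from Dai et al. (2025):

- *stabilizing:* $\epsilon_l\sim\mathcal N(0,1)$ and $\mathcal Y_l=\{a_l\}$;
- *probit:* $\epsilon_l\sim\mathcal N(0,1)$ and $\mathcal Y_l=(a_l,\infty)$;
- *logistic:* $\epsilon_l$ is standard logistic and $\mathcal Y_l=(a_l,\infty)$;
- *hard:* $\epsilon_l=0$ and $\mathcal Y_l$ is a finite union of intervals.

The selection-augmented graph $\mathcal G^{(\mathcal S)}$ adds each $Y_l$ as a child of the variables in the support of $\beta_l$. A *model* fixes this graph and the mechanism. Its parameters are $\Lambda$, $\Psi$, the $\beta_l$ and the thresholds. Expectation after selection is written $\mathbb E_{\mathcal S}$.

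**Definition 1 (Moment constraint).** Let $\mu_d=(\mathbb E_{\mathcal S}X^\alpha)_{1\le|\alpha|\le d}$. A *constraint of order $d$* of a model is a polynomial in $\mu_d$, of any degree, that vanishes for all parameter values.

Covariance rank constraints have order two. Vanishing cumulants and minors of cumulant tensors are also covered.

### 2.2 Losing and Recovering a Constraint: Examples

**Example 1 (A CI that covariances miss).** Let $X_2,E_1,E_3$ be independent standard normals, and let $X_i=(X_2+E_i)/\sqrt2$ for $i=1,3$. Keep the samples with $X_1>0$ and $X_3>0$. The CI of $X_1$ and $X_3$ given $X_2$ survives, and Theorem 1 of Dai et al. predicts that the selected covariance between $(X_1,X_2)$ and $(X_2,X_3)$ has rank one.

The quadrant formulas of Rosenbaum (1961) give the selected variance and covariance of $X_1,X_3$:
$$v=1+\frac{12\sqrt3-81}{32\pi},\qquad u=\frac12+\frac{24\sqrt3-81}{32\pi}.$$
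Also $X_2=\frac{\sqrt2}{3}(X_1+X_3)+R$, where $R$ is independent of $(X_1,X_3)$ and has variance $1/3$. The determinant is therefore
$$\tfrac29(v^2-u^2)-\tfrac13u\approx-0.0028\neq0 .$$
It stays nonzero for nearby parameters, so genericity does not exclude it. The step that fails is Step 2 of their proof: the variation of $Y$ over its admissible set can raise the rank.

**Example 2 (Fourth moments recover a CI).** Suppose that before selection $U=X_1-cX_2$ is standard normal and independent of $(X_2,X_3)$. Select with probability $w(X_1)=\Phi(X_1-a)$, and apply any further selection to $X_3$. Since $w''(x)=-(x-a)w'(x)$, Gaussian integration by parts gives
$$\mathbb E_{\mathcal S}\big[U^2+U(X_1-a)-2\mid X_2,X_3\big]=0 .$$
Consider the $6\times6$ matrix of cross moments between the monomials of degree at most two in $(X_1,X_2)$ and those in $(X_2,X_3)$. The identity shows that it is singular, whatever $a$ and $c$ are.

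We next extend Example 2 to all probit models, and then show that the extension cannot be made much cheaper or carried to logistic noise.

## 3 Moment Constraints under Selection

### 3.1 Graphical Criterion under Probit Selection

**Definition 2 (Lifted moment matrix).** For sets of variables $A,B$, the matrix $M_D(A,B)$ has a row for each monomial $f$ in $A$ and a column for each monomial $g$ in $B$, both of degree at most $D$. Its entries are $\mathbb E_{\mathcal S}[fg]$.

**Theorem 1 (Lifted rank criterion).** *Consider any model with $k$ probit selections. Let $X_i,X_j$ be distinct variables outside a set $C\subset X$, and put*
$$D=(|C|+1)\big(2^{\lfloor k/2\rfloor}-1\big)+1 .$$
*If $C\cup Y$ d-separates $X_i$ from $X_j$ in $\mathcal G^{(\mathcal S)}$, then*
$$\det M_D(\{X_i\}\cup C,\{X_j\}\cup C)=0$$
*for all parameters. Otherwise this determinant is nonzero for almost all parameters.*

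Only $X_i$, $X_j$ and $C$ need to be observed. For $k\le1$ we have $D=1$, and the criterion is the covariance test of Dai et al.

### 3.2 An Exponential Lower Bound

The *chain* is $X_1\to X_2\to X_3$, and the *triangle* has the extra edge $X_1\to X_3$. In both, let $\lceil k/2\rceil$ selections have the single parent $X_1$, and let $\lfloor k/2\rfloor$ have the single parent $X_3$. After selection, $X_1$ and $X_3$ are independent given $X_2$ in the chain and not in the triangle.

By continuity, every constraint of the triangle is a constraint of the chain. Let $d^*(k)$ be the least order at which the converse fails, and let $d^*(k)=\infty$ if it never does.

**Theorem 2 (Optimal order under probit selection).** *For $k\ge2$ probit selections,*
$$2^{\lfloor k/2\rfloor}\le d^*(k)\le 4\cdot 2^{\lfloor k/2\rfloor}-2 .$$

The lower bound applies to all polynomials, not only to determinants. With twenty selections, any constraint that detects the missing edge involves moments of order at least $1024$.

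### 3.3 Logistic Selection Leaves Only Trivial Constraints

Let $B$ be the matrix with rows $\beta_l^\top$. Call the connected components of the graph of $B\Sigma B^\top$ *groups*, and let $B_g$ consist of the rows in group $g$.

Two facts hold under every mechanism. Scores $B_gX$ of different groups stay independent, and the conditional law of $X$ given $BX$ is unchanged. Under logistic selection, every polynomial constraint comes from these two facts.

**Theorem 3 (All constraints under logistic selection).** *Fix any positive definite $\Sigma$ and any $B$. Suppose a polynomial in finitely many moments vanishes under logistic selection for all thresholds $a\in\mathbb R^k$. Then it vanishes on every probability density proportional to*
$$\varphi_\Sigma(x)\prod_gW_g(B_gx),$$
*where the $W_g$ are arbitrary bounded nonnegative measurable functions. If there is one group and $B$ has rank $m$, then the moments $\mathbb E_{\mathcal S}X^\alpha$, $\alpha\ne0$, are algebraically independent functions of $a$.*

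No genericity of $\Sigma$ or $B$ is assumed.

**Corollary 1.**

1. *For $k\geq2$ logistic selections, $d^*(k)=\infty$.*
2. *If $\mathcal G$ is connected and each variable has its own logistic selection, the model has no nonzero constraint of any order.*
3. *Fix $\Sigma$, $B$ and arbitrary noise laws $\rho_l$. For all but countably many $t\in(0,1]$, Theorem 3 also holds when $\epsilon_l$ has law $(1-t)\rho_l+t\cdot\mathrm{Logistic}$.*

By the last part, arbitrarily small contamination of probit noise can destroy the constraints of Theorem 1.

### 3.4 Beyond Polynomials

Inequalities and non-polynomial statistics are not covered so far. Over the full class of linear selection mechanisms they fail as well.

**Theorem 4 (Exact moment matching).** *Fix $m\ge2$ and $d\ge1$, and let $N=\binom{m+d}{d}-1$. For each DAG on $m$ nodes, consider the model in which every $X_i$ is truncated to a union of $N+1$ disjoint bounded intervals. There is a nonempty open set $O\subset\mathbb R^N$ such that every connected DAG attains every point of $O$ as its moment vector $\mu_d$.*

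*Consequently, for two distinct connected DAGs, no function of $\mu_d$ returns the correct one for almost all parameters of both models.*

For example, a path and a complete graph cannot be told apart in this way. A genericity assumption does not help.

## 4 One-Factor Model under Selection Bias

In the one-factor model of Dai et al., the DAG generates latent variables $L_1,\dots,L_m$, and selection acts on them. Each $L_i$ has at least two measurements $X_{ir}=\gamma_{ir}L_i+E_{ir}$, with $\gamma_{ir}\ne0$ and independent centered Gaussian errors.

**Proposition 1 (Transfer to measurements).**

1. *Under probit selection, suppose each latent variable is correlated with some other latent variable after selection. Then the criterion of Theorem 1 for $L$ can be evaluated from observed moments of order at most $2D$.*
2. *For a latent chain and a latent triangle, the lower bounds in Theorem 2 and Corollary 1(1) hold for constraints on the observed moments.*
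3. *If each latent variable has its own logistic selection, then all connected latent DAGs with the same measurement structure have the same constraints on observed moments, at every order.*

Part 1 supplies the oracle that Dai et al. pass to the FCI algorithm. Parts 2 and 3 show that their covariance test cannot be repaired by any polynomial test of fixed order for probit selection, or by any polynomial test for logistic selection.

## 5 Conclusion and Limitations

In the worst case, the moment order needed to detect a CI by a polynomial is exponential in the number of probit selections, and infinite for two logistic selections.

These are population statements, and we give no sample complexity bounds. Theorems 2 and 3 do not rule out likelihood methods or non-polynomial relations when the link is known. Theorem 4 covers all functions of $\mu_d$, but its selections keep a very small part of the population. The factor of four in Theorem 2 remains open.

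## A Proofs of Main Results

### A.1 Proof of Theorem 1

We use a form of the differential system for orthant probabilities of Koyama and Takemura (2012). We prove it because we need the degree bound and the uniformity in $I$.

**Lemma 1.** *Let $(U,Y)$ be centered and jointly Gaussian, with $S=\operatorname{Cov}(Y)$ positive definite of size $k$. For $I\subseteq[k]$ put $F_I(a)=\mathbb P(Y_I>a_I)$. There are polynomials $c_{\alpha,J}(a)$ of degree at most $|\alpha|$, not depending on $I$, such that*
$$\mathbb E\big[U^\alpha\,1\{Y_I>a_I\}\big]=\sum_{J\subseteq[k]}c_{\alpha,J}(a)\,\partial_JF_I(a).\tag{1}$$
*Their coefficients are rational in the joint covariance, with denominators that are products of principal minors of $S$.*

*Proof.* Exponential tilting gives
$$\mathbb E\big[e^{h^\top U}1\{Y_I>a_I\}\big]=e^{h^\top \operatorname{Cov}(U)h/2}\,F_I\big(a-\operatorname{Cov}(Y,U)h\big).$$
So the left side of (1) is a constant-coefficient operator of order at most $|\alpha|$, independent of $I$, applied to $F_I$.

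We claim that for $i\in J$,
$$\Big(a_i+\sum_lS_{il}\partial_l\Big)\partial_JF_I=0.\tag{2}$$
If $J\not\subseteq I$, then $\partial_JF_I=0$. Otherwise $\partial_JF_I$ is $\varphi_{S_{JJ}}(a_J)$ times a function of $a_{I\setminus J}-S_{I\setminus J,J}S_{JJ}^{-1}a_J$. In the direction of the $i$-th column of $S$, the second factor is constant and the first has logarithmic derivative $-a_i$. This proves (2).

Since $S_{JJ}$ is invertible, (2) expresses each $\partial_i\partial_JF_I$ with $i\in J$ through $\partial_JF_I$ and the $\partial_{J\cup\{l\}}F_I$ with $l\notin J$. The coefficients have degree at most one in $a$ and do not depend on $I$. Induction on the order of the derivative gives (1). ∎

**Step 1: Splitting the selections.** Assume the d-separation. Then $C\cup Y$ separates $X_i$ from $X_j$ in the moral graph of the ancestors of $\{X_i,X_j\}\cup C\cup Y$ (Lauritzen, 1996). In that graph the neighbors of $Y_l$ are its parents, and they are pairwise adjacent. Any path through $Y_l$ can thus be shortened, so $C$ alone separates $X_i$ from $X_j$.

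Delete $C$, and let $I$ index the responses in the component of $X_i$. Before selection, $(X_i,Y_I)$ and $(X_j,Y_{I^c})$ are independent given $C$. Exchanging the two sides if necessary, assume $|I|\le\lfloor k/2\rfloor$.

**Step 2: Counting dimensions.** Put $s=|C|$. Given $C=v$, the vector $(X_i,Y_I)$ is Gaussian, with mean linear in $v$ and constant covariance. The covariance of $Y_I$ is positive definite because of the probit noise.

Let $q(x,v)$ have degree at most $D$. Expand it in powers of $U=X_i-\mathbb E[X_i\mid C=v]$. The coefficient of $U^e$ has degree at most $D-e$ in $v$, so Lemma 1 gives
$$\mathbb E\big[q(X_i,C)\,1\{Y_I>a_I\}\mid C=v\big]=\sum_{J\subseteq I}c_J^q(v)\,G_J(v).$$
Here $G_J$ does not depend on $q$, and $c_J^q$ is a polynomial of degree at most $D$ that depends linearly on $q$. By the choice of $D$,
$$\binom{D+s+1}{s+1}\Big/\binom{D+s}{s}=\frac{D+s+1}{s+1}>2^{|I|}.$$
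Hence some $q\ne0$ has all $c_J^q=0$. By Step 1, $\mathbb E_{\mathcal S}[q(X_i,C)g(X_j,C)]=0$ for every polynomial $g$. So $M_D$ is singular.

**Step 3: The converse.** Assume d-connection. Write $X=PY+R$, where $R\sim\mathcal N(0,\operatorname{Cov}(X\mid Y))$ is independent of $Y$. In a linear Gaussian model, d-connection implies nonzero partial covariance for almost all parameters (Spirtes et al., 2000). Fixing $\operatorname{Var}\epsilon_l=1$ only rescales $Y_l$. Thus, for almost all $(\Lambda,\Psi,B)$, the submatrix of $\operatorname{Cov}(R)$ with rows $\{X_i\}\cup C$ and columns $\{X_j\}\cup C$ is nonsingular. Fix such a value.

For the Gaussian vector $R$, the matrix $M_D$ is nonsingular. Indeed, pass to canonical variates on both sides and use products of Hermite polynomials as bases. The matrix becomes diagonal with entries $\alpha!\rho^\alpha$, where $\rho$ lists the canonical correlations, none of which is zero.

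Now take $a=tS\mathbf 1$, with $S=\operatorname{Cov}(Y)$. After selection, $Y-a$ has density proportional to
$$\exp(-t\mathbf 1^\top y-y^\top S^{-1}y/2),\qquad y>0 .$$
Its moments of positive order tend to zero as $t\to\infty$. So the selected moments of $X-Pa$ tend to those of $R$. Translation changes the monomial bases by unitriangular matrices and preserves $\det M_D$. The determinant is therefore nonzero for large $t$. It is real analytic in $a$, so it is nonzero for almost all $a$. Fubini's theorem finishes the proof. ∎

### A.2 Proof of Theorem 2

The upper bound is Theorem 1 with $|C|=1$, since $M_D$ uses moments of order at most $2D$. For the lower bound put $Z=(X_1,X_3)$, and let $\Omega$ be its covariance before selection.

**Lemma 2.** *Suppose that for every positive definite $\Omega$ with $\Omega_{12}\ne0$, the selected moments of $Z$ of orders $1,\dots,d$ are algebraically independent functions of the selection parameters. Then $d^*(k)>d$.*

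*Proof.* In both graphs $X_2=c^\top Z+R$, where $R\sim\mathcal N(0,\tau)$ is independent of $Z$ before and after selection. The pair $(c,\tau)$ is determined by the second row of $K$. Given this pair, $\mu_d$ is a fixed affine function of the moments of $Z$ of order at most $d$.

Take a triangle with $K_{12}K_{23}\ne0$. Set $K_{13}=0$, and increase $K_{11}$ and $K_{33}$ until the matrix is positive definite. This gives a chain with the same $(c,\tau)$ and with $\Omega_{12}\ne0$. By hypothesis, any order-$d$ constraint of the chain, composed with the affine function, is the zero polynomial. So the constraint also vanishes on the given triangle. The remaining triangles follow by continuity. ∎

Put $\kappa=\lfloor k/2\rfloor$ and $d=2^\kappa-1$. We verify the hypothesis of Lemma 2. If $k$ is odd, send one threshold on $X_1$ to $-\infty$, so we may assume $k=2\kappa$. After changing the sign of $X_3$ if necessary, all entries of $\Omega$ are positive.

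Write $Y_l=\beta_lZ_{\pi(l)}+\epsilon_l$ with scalar $\beta_l$ and $\pi(l)\in\{1,2\}$. Then $S=\operatorname{Cov}(Y)=\mathrm{Id}+W$, where $W_{ll'}=\beta_l\beta_{l'}\Omega_{\pi(l)\pi(l')}$. Put $f_J=\partial_JF_{[k]}$.

**Step 1: Independent decay rates.** For $J\ne\varnothing$ let
$$q_J(\beta,v)=v_J^\top S_{JJ}^{-1}v_J .$$
We show that these functions are linearly independent. If $J=\{i\}$, the Taylor series of $q_J$ contains $v_i^2$. Otherwise fix distinct $i,j\in J$ and consider the monomial
$$v_iv_j\,\beta_i\beta_j\prod_{l\in J\setminus\{i,j\}}\beta_l^2 .$$
By the Neumann series for $S_{JJ}^{-1}$, its coefficient is $2(-1)^{|J|-1}$ times a sum over the paths from $i$ to $j$ that visit each element of $J$ once. Each summand is a product of entries of $\Omega$, so the coefficient is nonzero.

In both cases the monomial involves every index of $J$. It therefore occurs in $q_{J'}$ only if $J'\supseteq J$. Taking an inclusion-maximal $J$ in a supposed linear relation gives a contradiction.

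**Step 2: No homogeneous relation among the $f_J$.** We show that no nonzero homogeneous polynomial with coefficients in $\mathbb R(\beta,a)$ vanishes on $(f_J)_{J\subseteq[k]}$. Suppose one does, and clear denominators. We have
$$f_J=(-1)^{|J|}\varphi_{S_{JJ}}(a_J)\;\mathbb P(Y_{J^c}>a_{J^c}\mid Y_J=a_J).$$
Take $a=-tv$, with $(\beta,v)$ near $(0,\mathbf 1)$. Then $v_l>S_{l,J}S_{JJ}^{-1}v_J$ for all $l\notin J$, so the conditional probability tends to one as $t\to\infty$. Thus $f_\varnothing\to1$, and every other $f_J$ is asymptotic to a nonzero constant times $e^{-t^2q_J/2}$.

By Step 1 and analyticity, for almost all such $(\beta,v)$ the numbers $q_J$ are linearly independent over $\mathbb Q$. We may also require each nonzero coefficient of the relation to remain a nonzero polynomial in $t$. Distinct monomials of the same degree differ in the exponent of some $f_J$ with $J\neq\varnothing$, so they have distinct decay rates. The term with the smallest rate dominates all others, a contradiction.

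**Step 3: The matrix $c=(c_{\alpha,J})_{|\alpha|\le d,\,J\subseteq[k]}$ has full row rank.** Here $c$ comes from Lemma 1 with $U=Z$. The coefficients in (1) do not depend on $I$. It therefore suffices to find parameters at which the matrix
$$\Big(\mathbb E\Big[Z^\alpha\prod_{l\in I}\Phi(\beta_lZ_{\pi(l)}-a_l)\Big]\Big)_{|\alpha|\le d,\ I\subseteq[k]}\tag{3}$$
has full row rank.

For the $\kappa$ selections on each coordinate, let $\lambda_l$ run through $1,2,4,\dots,2^{\kappa-1}$. Set $a_l=t$ and $\beta_l=\lambda_l/t$. As $t\to\infty$,
$$\Phi(\lambda z/t-t)/\Phi(-t)\to e^{\lambda z}.$$
For $t\ge1$ this ratio is at most $e^{2|\lambda z|}$, by log-concavity of $\Phi$ and the bound $\Phi'(-t)/\Phi(-t)\le2t$. By dominated convergence, the rescaled columns of (3) tend to
$$\big(\mathbb E[Z^\alpha e^{y^\top Z}]\big)_{|\alpha|\le d},\qquad y\in\{0,1,\dots,d\}^2 .$$

A linear relation among the rows of the limit is a polynomial $p$ of degree at most $d$ such that $\mathbb E\,p(Z+\Omega y)=0$ on this grid. The left side is a polynomial of degree at most $d$ in $y$, so it vanishes identically. Its top-degree part is that of $p(\Omega y)$, so $p=0$. Hence (3) has full row rank for large $t$, and $c$ has full row rank over $\mathbb R(\beta,a)$.

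**Step 4: Conclusion.** A polynomial relation among the selected moments of orders $1,\dots,d$ homogenizes to a nonzero form $H$ in the unnormalized moments of orders $0,\dots,d$. By (1), $H(cf)=0$. By Step 3, $u\mapsto H(cu)$ is a nonzero form over $\mathbb R(\beta,a)$. This contradicts Step 2, and Lemma 2 gives $d^*(k)\ge2^\kappa$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

We turn a relation among moments into a relation among divergent power series, and then find a coefficient in which one term dominates.

Say that $\nu\in\mathbb R^k$ has *positive cuts* for $S$ if
$$\sum_{i\in I,\,j\notin I}\nu_i\nu_jS_{ij}>0\qquad\text{for all }\varnothing\ne I\subsetneq[k].$$

**Lemma 3.** *If the graph of $S$ is connected, some $\nu$ with no zero entry has positive cuts.*

*Proof.* Order the vertices so that each one after the first has an earlier neighbor. Suppose $\nu_1,\dots,\nu_{j-1}$ work for the first $j-1$ vertices. Perturb them so that $b=\sum_{i<j}S_{ij}\nu_i\neq0$. Choose $\nu_j$ very small and with the sign of $b$. The cut that isolates $j$ is positive, and every other cut is close to an earlier one. ∎

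**Lemma 4.** *Let $S$ be positive definite, and suppose some $\nu>0$ has positive cuts. Put $Q(n)=n^\top Sn/2$. Let $p(n_1,\dots,n_r)$ be a polynomial that is symmetric in its $r$ vector arguments. If*
$$A_p(N):=\sum_{\substack{n_1,\dots,n_r\in\mathbb N^k\\ n_1+\dots+n_r=N}}p(n_1,\dots,n_r)\,e^{Q(n_1)+\dots+Q(n_r)}=0$$
*for all $N\in\mathbb N^k$, then $p=0$.*

*Proof.* We use induction on $r$. The case $r=1$ is clear. Let $r\ge2$ and $p\ne0$. For $u\in\mathbb N^k$ define the polynomial
$$p_u(n)=\sum_{n_2+\dots+n_r=u}p(n,n_2,\dots,n_r)\,e^{Q(n_2)+\dots+Q(n_r)} .$$
By the induction hypothesis, applied for each fixed $n$, some $p_u$ is nonzero.

Choose $c>0$ small and an open cone $\mathcal C\ni\nu$ in the positive orthant, such that $S'=S-c\mathbf 1\mathbf 1^\top$ is positive definite and every $N\in\mathcal C$ has positive cuts for $S'$. For such $N$, the function $n\mapsto n^\top S'(N-n)$ is concave and is nonnegative at the vertices of the box $0\le n\le N$. Hence
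$$n^\top S(N-n)\ge c\,|n|\,|N-n|$$
on the whole box. If $n_1+\dots+n_r=N$, it follows that
$$Q(N)-\sum_jQ(n_j)=\frac12\sum_jn_j^\top S(N-n_j)\ge\frac c2\,|N|\Big(|N|-\max_j|n_j|\Big).\tag{4}$$

Move $\nu$ within $\mathcal C$, avoiding countably many null sets, so that two conditions hold:

- the map $u\mapsto u^\top S\nu$ is injective on $\mathbb N^k$;
- the top-degree part of every nonzero $p_u$ is nonzero at $\nu$.

The cuts that isolate one vertex, together with $S_{ii}>0$, give $S\nu>0$. So among the $u$ with $p_u\neq0$, a unique $u_0$ minimizes $u^\top S\nu$. Fix an integer $T\ge|u_0|$ with $cT|\nu|/2>u_0^\top S\nu$.

Take $N=\lfloor t\nu\rfloor$ with $t\to\infty$, so that eventually $N\in\mathcal C$. At most one part can have $|n_j|\ge|N|-T$. We collect the terms with such a part using symmetry, and bound the others by (4). For some constant $b$ this gives
$$e^{-Q(N)}A_p(N)=r\sum_{|u|\le T}p_u(N-u)\,e^{Q(u)-u^\top SN}+O\big(t^be^{-cT|\nu|t/2}\big).$$
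The term $u=u_0$ has absolute value at least a positive constant times $e^{-t\,u_0^\top S\nu}$. All other terms, and the error, are exponentially smaller. So $A_p(N)\ne0$ for large $t$. ∎

**Step 1: One group of linearly independent scores.** Let $Z\sim\mathcal N(0,S)$, where $S$ is positive definite with connected graph. Select with probability $\prod_i\sigma(Z_i-a_i)$, where $\sigma(z)=e^z/(1+e^z)$. We show that the selected moments of positive order are algebraically independent functions of $a$.

Take $\nu$ from Lemma 3, and change the signs of $Z_i$ and $a_i$ wherever $\nu_i<0$. This changes moments only by signs, and the new $S$ satisfies the hypothesis of Lemma 4. With $x_i=e^{-a_i}$, the $i$-th selection probability is now
$$\frac{(x_ie^{Z_i})^{\delta_i}}{1+x_ie^{Z_i}},$$
where $\delta_i=0$ if the sign was changed and $\delta_i=1$ otherwise. The unnormalized moments are $x^\delta g_\alpha(x)$, where
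$$g_\alpha(x)=\mathbb E\Big[Z^\alpha e^{\delta^\top Z}\prod_i(1+x_ie^{Z_i})^{-1}\Big].$$

By dominated convergence, $g_\alpha$ is smooth on the closed orthant $x\ge0$. Its Taylor coefficient of $x^n$ at the origin is
$$(-1)^{|n|}e^{Q(n+\delta)}h_\alpha(n),\qquad h_\alpha(n)=\mathbb E\big(Z+S(n+\delta)\big)^\alpha .$$
The polynomial $h_\alpha$ has top-degree part $(Sn)^\alpha$. Since $S$ is invertible, the $h_\alpha$ are linearly independent.

A polynomial relation among the selected moments homogenizes to
$$\sum b_{\alpha_1,\dots,\alpha_r}\,g_{\alpha_1}(x)\cdots g_{\alpha_r}(x)=0\qquad(x>0),$$
where $b$ is symmetric, finitely supported and nonzero. The Taylor series satisfy the same identity as formal series. Put
$$p(n_1,\dots,n_r)=\sum b_{\alpha_1,\dots,\alpha_r}\,h_{\alpha_1}(n_1)\cdots h_{\alpha_r}(n_r).$$
This polynomial is symmetric and nonzero. Since $Q(n+\delta)=Q(n)+\delta^\top Sn+Q(\delta)$, the coefficient of $x^N$ in the identity is a nonzero multiple of $A_p(N)$. So every $A_p(N)$ vanishes, contradicting Lemma 4.

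**Step 2: General $B$.** View the scores $Z_l=\beta_l^\top X$ as vectors in $L^2$. In each group choose a maximal subset that is linearly independent and induces a connected graph. Its span $V$ contains the whole group. Otherwise some edge joins a score outside $V$ to a score inside $V$. The former is then not orthogonal to $V$, so it is adjacent to a chosen score and could be added.

Send the thresholds of all unchosen scores to $-\infty$. Their selection probabilities tend to one, and the given polynomial still vanishes. Let $Z$ collect the chosen scores, and write $X=PZ+R$ with $R$ independent of $Z$.

Under the remaining logistic selections, and under every density in the theorem, $R$ keeps its law and stays independent of $Z$. The groups of $Z$ also stay mutually independent. In both cases, therefore, the moments of $X$ are the same polynomial functions of the moments of the separate groups.

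Different groups have disjoint sets of thresholds, so by Step 1 all these group moments are algebraically independent under logistic selection. The given polynomial, written in terms of them, is thus zero. This proves the first assertion. If there is one group and $B$ has rank $m$, then $Z$ is an invertible linear function of $X$, and the second assertion follows from Step 1. ∎

*Proof of Corollary 1.* For part 1, apply Theorem 3 to $(X_1,X_3)$ and use Lemma 2. For part 2, take positive edge coefficients. Then the graph of $\Sigma$ is connected, so there is one group.

For part 3, only Step 1 needs to be checked. Take a finite list of distinct monomials in the selected moments. At $t=1$ they are linearly independent functions of $a$, so some square matrix of their values is nonsingular. Its determinant is rational in $t$, with no poles in $(0,1]$, and so has finitely many zeros there. There are countably many such lists. ∎

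### A.4 Proof of Theorem 4

**Step 1: Choosing the Gaussians.** Put $\Delta=K-\operatorname{diag}(K\mathbf 1)$, so that $\Delta\mathbf 1=0$. If $\Psi=\mathrm{Id}$ and all edge coefficients equal $\varepsilon$, then $\Delta$ is $\varepsilon$ times the Laplacian of the skeleton, plus $O(\varepsilon^2)$. Hence each connected DAG has a parameter value at which $\Delta$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Fix one for each of the finitely many connected DAGs.

**Step 2: Concentrating a grid on its diagonal.** Let $v(x)=(x^\alpha)_{1\le|\alpha|\le d}$. Choose $\xi^0,\dots,\xi^N\in\mathbb R^m$ with $\|\xi^s-s\mathbf 1\|_\infty<\eta<1/4$, such that the $v(\xi^s)$ are affinely independent. This is possible because the relevant determinant is a nonzero polynomial in the points.

Consider the grid points $g=(\xi_1^{s_1},\dots,\xi_m^{s_m})$. If $\eta$ is small, there is $c>0$ such that for every one of the DAGs,
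$$g^\top\Delta g-(\xi^{s_1})^\top\Delta\,\xi^{s_1}\ge c\qquad\text{unless }s_1=\dots=s_m .\tag{5}$$
Indeed, such a $g$ stays a fixed distance from the line $\mathbb R\mathbf 1$, while the subtracted term is $O(\eta^2)$.

Let $p=(p_0,\dots,p_N)$ range over a closed ball $\mathcal B$ of radius $r$ in the relative interior of the probability simplex. For a scale $t>0$, define
$$\omega_{i,s}=\exp\big(t^2(K\mathbf 1)_i(\xi_i^s)^2/2\big)\times\begin{cases}p_s\exp\big(t^2(\xi^s)^\top\Delta\,\xi^s/2\big),&i=1,\\ 1,&i>1.\end{cases}$$
Give the point $tg$ the mass $e^{-t^2g^\top Kg/2}\prod_i\omega_{i,s_i}$. The point $t\xi^s$ gets mass exactly $p_s$. By (5), every other grid point gets mass at most $e^{-ct^2/2}$.

Normalize these masses, and express the moment vector in barycentric coordinates with respect to the $v(t\xi^s)$. The coordinates of $v(tg)$ do not depend on $t$, because scaling acts on $v$ by an invertible linear map. So the coordinates of the moment vector tend to $p$, uniformly on $\mathcal B$. Fix one $t$ that makes the error at most $r/4$ for all the DAGs.

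**Step 3: Passing to intervals.** Truncate $X_i$ to
$$\mathcal Y_i=\bigcup_{s=0}^N\big(t\xi_i^s,\ t\xi_i^s+\delta\,\omega_{i,s}\big).$$
For small $\delta$ these intervals are disjoint. As $\delta\to0$, the selected moments tend to those of the grid law, uniformly on $\mathcal B$. For small $\delta$, the barycentric coordinates $\Theta(p)$ of $\mu_d$ therefore satisfy $\|\Theta(p)-p\|\le r/2$.

Let $y$ be within $r/2$ of the center of $\mathcal B$. The continuous map $p\mapsto y+p-\Theta(p)$ sends $\mathcal B$ into itself, so Brouwer's theorem gives $p$ with $\Theta(p)=y$. Let $O$ consist of the points whose barycentric coordinates are at distance less than $r/2$ from the center. This set is open and is the same for all connected DAGs.

**Step 4: No generic decision rule.** Suppose a function of $\mu_d$ chooses correctly between $\mathcal G$ and $\mathcal G'$ outside null sets of parameters. Let $A\subseteq O$ be the set on which it does not answer $\mathcal G$. The moment map of $\mathcal G$ is smooth, its image contains $A$, and the preimage of $A$ is null.

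The critical values of this map are null by Sard's theorem. Its regular points are covered by countably many boxes in local coordinates in which it is a projection. By Fubini's theorem, $A$ meets the image of each box in a null set. So $A$ is null. The same holds for $\mathcal G'$, but the two sets cover $O$, a contradiction. ∎

### A.5 Proof of Proposition 1

For part 1, rescale $L$ so that $\gamma_{i1}=1$. This does not affect whether $M_D$ is singular. The measurement errors remain independent Gaussians after selection. So $(X_{11},\dots,X_{m1})$ has the same cumulants as $L$, except for the variances. If $L_j$ is correlated with $L_i$ and $j\neq i$, then in the selected population
$$\operatorname{Var}L_i=\frac{\operatorname{Cov}(X_{i1},X_{i2})\operatorname{Cov}(X_{i1},X_{j1})}{\operatorname{Cov}(X_{i2},X_{j1})}.$$
Thus the observed moments of order at most $2D$ determine those of $L$.

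For parts 2 and 3, fix the loadings and error variances. Observed moments of order at most $d$ are then affine functions of latent moments of order at most $d$, and these functions do not depend on the latent graph. A constraint on observed moments therefore pulls back to a constraint of the same order on $L$. Apply Theorem 2 and Corollary 1 for each choice of loadings and error variances. ∎

## B Related Work

**Covariances under selection.** The closest work is Dai et al. (2025), from which we take the model and the question. That selection leaves the regression on the selected scores unchanged is classical (Aitken, 1934), and Meredith (1964) applied it to factor models. Baba et al. (2004) discuss why CI need not imply zero partial correlation outside the Gaussian case. Our lower bounds concern all polynomials in higher moments. Enlarging a covariance matrix by monomials, as in Definition 2, was used for discrete graphical models by Loh and Wainwright (2013).

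**Learning from truncated data.** When observed variables are truncated to a set with an algebraic boundary, integration by parts gives moment equations of low order (Lasserre and Putinar, 2015; Yu et al., 2019; arXiv:2612.08812). Example 2 uses the same device. Under probit selection the truncated variables are hidden, and Theorem 2 shows that separating constraints then need exponential order. Qiu et al. (2026) use the score function for causal discovery under hard selection. Their method is not a function of finitely many moments, so our bounds do not apply to it.

Diakonikolas et al. (2024) match the moments of a Gaussian by truncating a shifted one to a union of intervals. Theorem 4 is a moment-matching result of the same kind. It matches joint moments across all connected graphs, on an open set, using only coordinatewise truncation.

**Special functions.** The $2^k$ functions in Lemma 1 reflect the holonomic rank $2^k$ of the orthant system (Koyama and Takemura, 2012). Pirjol (2013, 2026) studies the one-dimensional logistic-normal integral and its relation to the Mordell integral. In one variable, Lemma 4 is a coefficient-growth argument of the type behind Maillet's theorem (1903), and that case can be deduced from the theorem. In several variables the conclusion fails for disconnected graphs, and the positive-cut direction of Lemma 3 is what extends it to every connected one.
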